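# Testing monotone interference with a randomized saturation design

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods for experiments with interference assume that treating more units never lowers the outcome of a unit whose own treatment is unchanged. We show that this assumption can be tested with a number of experiments that does not grow with the population, without a network, an exposure mapping or a sparsity condition. We assume that outcomes lie in $[0,1]$ and can be measured under successive assignments with small error. Distance from monotonicity is mean absolute distance under a design that draws the treated fraction uniformly from a window of width $w$. Our test uses $\tilde O(1/(w\epsilon^2))$ experiments, never rejects a monotone mechanism, and rejects any mechanism at distance $\epsilon$ with high probability. For windows between 25% and 75% treated and large populations, this is optimal up to logarithms among non-adaptive tests that never reject wrongly. The result rests on a dimension-free inequality: a bounded function on the Boolean cube that is nearly increasing along a random chain is close to an increasing function, when all levels have equal weight.

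## 1 Introduction

When the units of an A/B test interfere with one another, the experimenter rarely knows who affects whom. She may still believe that she knows the direction of the effects: a vaccine protects the neighbors of those who receive it, and a higher reserve price for one bidder helps her competitors. Monotonicity assumptions of this kind show that clustering reduces bias (Eckles et al., 2017), yield confidence bounds (Choi, 2017), and allow clusterings to be compared experimentally (Pouget-Abadie et al., 2018).

Pouget-Abadie et al. justify monotonicity within models of auctions. They close by asking whether it can instead be validated by experiment, and they point to randomized saturation designs (Baird et al., 2018) as a candidate. Later work gives randomization tests of monotone spillovers when exposure is described by a known network (Huang et al., 2025) or by the saturation of a known group (Liu et al., 2026). Exposure mappings are themselves hard to validate (Gao et al., 2026). Rollouts have been used to avoid knowledge of the network, under polynomial outcome models (Cortez et al., 2022).

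Without such structure, each outcome is an arbitrary function of $N$ treatments, and the question becomes one of monotonicity testing (Goldreich et al., 2000). The known results there are discouraging. Under the Bernoulli(1/2) design, the test of Khot et al. (2018), which builds on Chakrabarty and Seshadhri (2016), uses $\tilde O(\sqrt N/\epsilon^2)$ assignments. Polynomial growth in $N$ is unavoidable (Chen et al., 2017, 2025). Fewer assignments suffice for functions of small total influence (Chakrabarty and Seshadhri, 2019), but that is again an assumption on the interference.

The objective of this paper is to show that the dependence on $N$ disappears when distance is measured under a randomized saturation design.

We make the following contributions. We prove that the distance of a bounded mechanism from monotonicity is controlled, with no dependence on $N$, by the residual of isotonic regressions along a random rollout. To our knowledge, no dimension-free inequality of this kind was known. We derive a test from it, for outcomes that can be measured repeatedly with small error. We prove a nearly matching lower bound for non-adaptive tests with one-sided error. For a window of width about $N^{-1/2}$, our result gives back the bound of Khot et al. up to logarithms, by a proof that does not use their directed Talagrand inequality.

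Section 2 states the inequality and the test. Section 3 applies them to auction and Bernoulli experiments, and Section 4 gives lower bounds. The longer proofs are in Appendix A.

## 2 Theory

In this section we define the design and the distance, state the main inequality, and describe the test. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. "Increasing" is meant weakly, and logarithms are natural.

### 2.1 Randomized saturation designs

There are $N\ge2$ units. We identify an assignment $Z\in\{0,1\}^N$ with its set of treated units. A *mechanism* $\mathbf Y$ is a collection of arbitrary potential outcomes $Y_i(Z)\in[0,1]$.

**Definition 1.** A mechanism is *monotone* if $Y_i(Z)\le Y_i(Z')$ whenever $Z\le Z'$ and $Z_i=Z'_i$.

A unit's own treatment may have any effect. The definition implies the self-excitation property of Pouget-Abadie et al. (2018) for every clustering, and is stronger than it. The opposite direction is tested by replacing $Y_i$ with $1-Y_i$.

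A *rollout* is a uniformly random ordering of the units, and $X_k$ denotes its first $k$ units. A *window* is a set $\mathcal K$ of $K\ge2$ consecutive integers in $\{0,\dots,N\}$. Its *width* is $w=K/(N+1)$. The *randomized saturation design* draws $k$ uniformly from $\mathcal K$ and treats $X_k$. The distance from monotonicity under this design is

$$d(\mathbf Y)=\min_{\mathbf Y'\text{ monotone}}\ \mathbb E\Big[\frac1N\sum_{i}|Y_i(X_k)-Y'_i(X_k)|\Big].$$

To interpret it, define the *drop* between assignments $Z\le Z'$ as

$$T(Z,Z')=\frac1N\sum_{i:\,Z_i=Z'_i}\big(Y_i(Z)-Y_i(Z')\big)^+ .$$

Let $Z\le Z'$ be random assignments, coupled in any way, whose laws are each at most $A$ times the law of the design. The triangle inequality gives $\mathbb E\,T(Z,Z')\le 2A\,d(\mathbf Y)$. A small distance therefore limits the harm done by all such expansions of the treatment, including targeted ones.

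### 2.2 A dimension-free inequality

We first state the inequality for one function $f:\{0,1\}^n\to[0,1]$. Let $X_0\subset\dots\subset X_n$ be a rollout of $n$ coordinates. Let

$$\nu(x)=\frac{1}{(n+1)\binom{n}{|x|}}$$

be the measure that gives equal weight to all levels. Define

$$d(f)=\min_{g\text{ increasing}}\mathbb E_\nu|f-g|,\qquad \rho(f)=\mathbb E\min_{M_0\le\dots\le M_n}\frac1{n+1}\sum_{k=0}^n|f(X_k)-M_k|.$$

In both minima, values may be restricted to $[0,1]$.

**Theorem 1.** *There is an absolute constant $C_1$ such that, for all $n\ge2$, all $f:\{0,1\}^n\to[0,1]$ and all $\sigma\in(0,1/8]$,*

$$d(f)\le C_1\Big(\sigma+\frac{\log^4(1/\sigma)}{\sigma}\,\rho(f)\Big).$$

Since $\rho(f)\le d(f)$, optimizing $\sigma$ gives $\rho\le d\le C\sqrt\rho\,\log^2(2/\rho)$. The fit in $\rho(f)$ is chosen separately for each of the $n!$ orderings. The theorem replaces all these fits by a single increasing function.

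The proof has three steps. By duality, the distance is witnessed by an upward flow on the edges of the cube. We show that the flow of maximum entropy leaves a typical vertex at nearly equal rates in all directions, as a rollout does (Lemma 1). It follows that a local condition on increments controls the distance (Lemma 2). Finally, averaging $f$ over a short stretch of the rollout produces a function that meets this condition (Lemma 3).

For a mechanism and a given ordering, define the *rollout residual*

$$\hat\rho=\frac1N\sum_i\ \min_M\ \frac1K\sum_{k\in\mathcal K}|Y_i(X_k)-M_k| .$$

Here $M$ ranges over sequences in $[0,1]$ that are increasing except possibly at the step where unit $i$ becomes treated. Let $\rho(\mathbf Y)=\mathbb E\hat\rho$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $N\ge2$, every window and every mechanism, $d=d(\mathbf Y)$ satisfies*

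$$\frac{c_0\,w\,d^2}{\log^4(2/(wd))}\le\rho(\mathbf Y)\le d,$$

*where the left side is zero if $d=0$.*

Section 4 shows that the factor $wd^2$ cannot be improved.

### 2.3 A nested-pairs design

The test does not observe a whole rollout. It compares pairs of nested assignments, with gaps spread over all scales.

> **Algorithm 1.** Input: a window $\mathcal K$, a tolerance $\epsilon\in(0,1]$ and an error probability $\delta\in(0,1)$.
>
> 1. Set $\displaystyle\theta=\frac{c_0w\epsilon^2}{16\log^4(2/(w\epsilon))}$, $\ \displaystyle v=\frac{\theta}{\log(1+1/\theta)}$ and $\displaystyle R=\Big\lceil\frac{8\log(1/\delta)}{v}\Big\rceil$.
> 2. Repeat $R$ times independently. Draw a rollout, and draw $k<k'$ in $\mathcal K$ with probability proportional to $1/(k'-k+\theta K)$. Run the experiments $X_k$ and $X_{k'}$, and compute the drop from the recorded outcomes.
> 3. Reject monotonicity if the average drop exceeds $v/4$.

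For $\delta\le1/2$, the number of experiments is

$$2R\le \frac{C}{w\epsilon^2}\,\log^5\!\Big(\frac2{w\epsilon}\Big)\log\frac1\delta .$$

**Theorem 3.** *Suppose that the absolute error in the recorded outcomes, averaged over all $2RN$ records, is at most $v/8$. The errors may otherwise be arbitrary.*

1. *If $\mathbf Y$ is monotone, Algorithm 1 does not reject.*
2. *If $d(\mathbf Y)\ge\epsilon$, it rejects with probability at least $1-\delta$.*

*The same holds if the $R$ pairs are run on $R$ different mechanisms, fixed in advance. In that case, part 1 assumes that all are monotone, and part 2 that their average distance is at least $\epsilon$.*

The last statement covers the usual setting of randomized saturation. If the population has $R$ groups of $N$ units with no interference across groups, each group can receive its own pair. Two waves of measurement then suffice, whatever the interference within groups.

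Larger unbiased noise can be handled by replication. If independent measurements have variance at most $s^2$, average $\lceil(8s/(v\delta))^2\rceil$ of them per assignment. By Markov's inequality, the error condition then holds with probability at least $1-\delta$. The total number of experiments remains independent of $N$.

A platform may be unwilling to withdraw a treatment once it is given. This is unnecessary when no unit affects too many others.

**Proposition 1.** *Suppose that each unit's treatment affects the outcomes of at most $\Delta-1$ other units, which need not be known. Run Algorithm 1 with one rollout shared by all pairs, under the error condition of Theorem 3. A monotone mechanism is not rejected. A mechanism with $d(\mathbf Y)\ge\epsilon$ is rejected with probability at least*

$$1-\delta-\exp\!\big(-128N\theta^2/(\Delta+1/w)^2\big).$$

## 3 Applications

### 3.1 Reserve price experiments with budgets

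Pouget-Abadie et al. (2018) study reserve prices for bidders without budgets. With budgets, monotonicity can fail.

Consider two consecutive second-price auctions. Bidder 1 values only the first item and bidder 3 only the second, each at $1$. Bidder 2 values each item at $2$, has budget $3/2$, and bids the smaller of her value and her remaining budget. Without reserves, bidder 2 pays $1$ for the first item, and bidder 3 wins the second at price $1/2$. If a reserve excludes bidder 1, then bidder 2 keeps her budget and wins both items. The utility of bidder 3 falls from $1/2$ to $0$.

How much such effects matter on a given exchange is an empirical question. Once utilities are scaled to $[0,1]$ and measured accurately enough, Theorem 3 applies to any auction format and any budgets or bidding behavior that define stable potential outcomes. The number of experiments does not depend on the number of bidders.

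### 3.2 Bernoulli experiments

Let $d_{1/2}(\mathbf Y)$ be the distance from monotonicity under the Bernoulli(1/2) design.

**Proposition 2.** *With exactly observed outcomes, there is a non-adaptive test that uses $\sqrt N\,\epsilon^{-2}\,\mathrm{polylog}(N/\epsilon)$ experiments, never rejects a monotone mechanism, and rejects with probability at least $2/3$ when $d_{1/2}(\mathbf Y)\ge\epsilon$.*

*Proof.* Let $\mathcal K$ consist of the levels within $\sqrt{N\log(4/\epsilon)}$ of $N/2$. The Bernoulli design gives mass at most $\epsilon/2$ to the other levels, and at most $N^{-1/2}$ to any one level. Hence $d_{1/2}\le\epsilon/2+Kd/\sqrt N$. Apply Theorem 3 with tolerance $\epsilon'=\epsilon\sqrt N/(2K)$, for which $1/(w\epsilon'^2)\le 8K/\epsilon^2$. ∎

A function $f:\{0,1\}^n\to\{0,1\}$ defines a mechanism on $2n$ units by

$$Y_i=0\quad(i\le n),\qquad Y_i(Z)=f(Z_1,\dots,Z_n)\quad(i>n).\tag{1}$$

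One experiment is one query to $f$, and $d_{1/2}(\mathbf Y)$ is half the uniform distance from $f$ to the increasing functions. Proposition 2 therefore contains the query bound of Khot et al. (2018), up to logarithmic factors.

## 4 Lower bounds

The dependence on both $w$ and $\epsilon$ is nearly optimal. The construction adapts the truncated anti-dictator of Fischer et al. (2002).

**Theorem 4.** *Let $\mathcal K\subset[N/4,3N/4]$ and $1/K\le\epsilon\le1/18$.*

1. *Some mechanism has $d(\mathbf Y)\ge\epsilon$ and $\rho(\mathbf Y)\le Cw\epsilon^2$.*
2. *Suppose that a test chooses its assignments before seeing any outcomes, never rejects a monotone mechanism, and has power at least $1/2$ whenever $d(\mathbf Y)\ge\epsilon$. Then it needs at least $c/(w\epsilon^2)$ experiments, even with exact observations.*

*Proof.* Let $b$ be the least even integer with $b\ge16\epsilon K$, so that $b\le18\epsilon K\le K$. The window contains at least $K/(2b)$ disjoint blocks of $b$ consecutive levels. For a block $B$ and a unit $j$, let every outcome equal $0$ below $B$, $1-Z_j$ on $B$, and $1$ above $B$.

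Divide $B$ into pairs of levels $(k,k+1)$. For $i\ne j$, any monotone approximation errs by at least $1$ in total on each pair $Z,\ Z\cup\{j\}$ with $|Z|=k$ and $Z_j=0$. These pairs are disjoint. Their total weight, counting the lighter member of each, is $\min(N-k,k+1)/(NK)\ge1/(4K)$. Hence $d\ge\frac{N-1}N\cdot\frac b{8K}\ge\epsilon$.

A rollout has a nonzero residual only if $j$ enters during $B$. This has probability at most $b/N$, and the residual is then at most $b/K$. This proves part 1.

For part 2, the test can reject only after seeing two comparable assignments with a positive drop. Otherwise the data agree with a monotone mechanism: let $Y'_i(Z)$ be the largest observed $Y_i(Z')$ with $Z'\le Z$ and $Z'_i=Z_i$, or $0$ if there is none. A positive drop requires two comparable assignments in $B$ that differ at $j$.

Suppose that $Q_B$ of the $Q$ assignments lie in $B$, and take a spanning forest of their comparability graph. If a comparable pair differs at $j$, then so does some edge of the forest. Each edge differs in fewer than $b$ coordinates, so at most $bQ_B$ choices of $j$ are detected. For uniformly random $B$ and $j$, the power is at most $2Qb^2/(KN)\le CQw\epsilon^2$. ∎

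At a fixed treatment probability, even adaptive tests with two-sided error need many experiments. Chen et al. (2017) prove that, for some constant $\epsilon_0>0$, distinguishing increasing Boolean functions from those at uniform distance $\epsilon_0$ with success probability $2/3$ takes $\tilde\Omega(n^{1/3})$ adaptive queries. By (1), testing at distance $d_{1/2}\ge\epsilon_0/2$ takes $\tilde\Omega(N^{1/3})$ experiments.

## 5 Discussion

For bounded outcomes that can be measured repeatedly, monotone interference is testable at a cost set by the tolerance and by the width of the saturation window. This supports the suggestion of Pouget-Abadie et al. (2018) that randomized saturation is the right tool for the question.

The guarantee concerns average distance within the window. It does not by itself fix the sign of the bias for the total treatment effect, which depends on two assignments that the design rarely or never visits. The test also needs outcomes to be stable across the two runs of a pair, and we have not optimized constants.

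Several questions remain. Can the logarithms in Theorem 1 be removed? Can adaptive tests improve the dependence on $\epsilon$? When unit-level noise is large, can averaging across units replace replication?

## A Proofs

For $x\subseteq[n]$ and $i\notin x$, write $x+i=x\cup\{i\}$ and $\nabla_ig(x)=g(x+i)-g(x)$. Vectors at $x$ are indexed by $i\notin x$, and $\|\cdot\|$ is their Euclidean norm. For such a vector $j$ we always write

$$j=m\mathbf 1+\xi,\qquad m=\text{the average of the entries of }j.$$

At $x=[n]$ these quantities are zero. Let $d_2(h)$ be the $L^2(\nu)$ distance from $h$ to the cone of increasing functions.

### A.1 A nearly uniform flow

The first lemma is the dual form of a directed Poincaré inequality. Such $L^2$ inequalities were proved for uniform measures by Ferreira Pinto (2024) and by Fei and Ferreira Pinto (2025). The calculation on squares is a static analogue of those used to prove convexity of entropy along Schrödinger bridges (Léonard, 2017; Samson, 2022).

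**Lemma 1.** *Suppose that $\mathbb E_\nu[\phi g]\le0$ for every increasing $g$. Then there are vectors $j(x)\ge0$ such that*

$$\mathbb E_\nu[\phi g]=-\mathbb E_\nu\langle j,\nabla g\rangle\ \text{ for every }g,\qquad \mathbb E_\nu\|\xi\|^2\le\mathbb E_\nu\phi^2 .$$

*Proof.* By Farkas' lemma, there are $J(x,i)\ge0$ with $\mathbb E_\nu[\phi g]=-\sum_{x,i}J(x,i)\nabla_ig(x)$ for every $g$. View $J$ as a flow on the edges $x\to x+i$, with outflow $O(x)$ and inflow $I(x)$. The identity says that $O-I=\nu\phi$. Such flows form a compact set, since the graph is acyclic. Choose one that minimizes $\sum J\log J$, and put $j_i(x)=J(x,i)/\nu(x)$.

Consider a square with bottom $x$ and top $x+i+l$. Its two paths carry flows $(a,b)$ and $(a',b')$, where $a,a'$ are on the lower edges. If $ab>a'b'$, moving a little flow from the first path to the second preserves $O-I$ and lowers $\sum J\log J$. By symmetry, $ab=a'b'$.

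Let $k=|x|+1$, and let $\nu_k$ be the mass of one vertex at level $k$. Put

$$\alpha=\frac{n-k+1}{(n-k)\,\nu_{k-1}}=\frac{k}{(n-k)\,\nu_k},\qquad \gamma=\frac{k+1}{k\,\nu_{k+1}}=\frac{n-k}{k\,\nu_k}.$$

Since $\alpha\gamma=\nu_k^{-2}$,

$$\frac{ab+a'b'}{\nu_k}=\frac{2\sqrt{aa'\,bb'}}{\nu_k}\le\alpha\,aa'+\gamma\,bb'.$$

Multiply by $2$ and sum over all squares. The left side becomes $2\sum_xI(x)O(x)/\nu(x)$. On the right, the squares with bottom $x$, where $\ell=n-|x|\ge2$, contribute through their first terms

$$\frac{\ell}{\ell-1}\cdot\frac{O(x)^2-\sum_iJ(x,i)^2}{\nu(x)}=\frac{O(x)^2}{\nu(x)}-\frac{\ell}{\ell-1}\,\nu(x)\|\xi(x)\|^2 .$$

In the same way, the squares with top $x$ contribute at most $I(x)^2/\nu(x)$ through their second terms. When $\ell\le1$ we have $\xi(x)=0$. Therefore

$$\mathbb E_\nu\|\xi\|^2\le\sum_x\frac{(O(x)-I(x))^2}{\nu(x)}=\mathbb E_\nu\phi^2. \qquad∎$$

### A.2 From a local condition to the distance

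**Lemma 2.** *Let $h:\{0,1\}^n\to[0,1]$. Let $F,G\ge0$, with $F(x)=0$ for $|x|>2n/3$. Suppose that for every $x$ and every vector $j\ge0$ at $x$,*

$$-\langle j,\nabla h(x)\rangle\le mF(x)+\|\xi\|\sqrt{G(x)}.$$

*Then $d_2(h)\le\sqrt{\mathbb E_\nu G}+6\sqrt{\mathbb E_\nu F}$.*

*Proof.* We remove $F$ by subtracting a potential. Write $Lg(x)=\sum_{i\notin x}\nabla_ig(x)$, and let $\bar g_k$ be the average of $g$ on level $k$. Summation by parts gives

$$\mathbb E_\nu Lg=\frac1{n+1}\sum_{k<n}(n-k)(\bar g_{k+1}-\bar g_k)=\mathbb E_\nu g-g(\emptyset).\tag{2}$$

Define $P([n])=0$ and, going downward,

$$P(x)=\min\Big\{1,\ \frac{F(x)+\sum_{i\notin x}P(x+i)}{n-|x|}\Big\}.$$

Then $LP\ge-F$, with equality wherever $P<1$. Also $\bar P_k\le\bar P_{k+1}+3\bar F_k/n$, so

$$\mathbb E_\nu P^2\le\mathbb E_\nu P\le6\,\mathbb E_\nu F.$$

Next, $\|\nabla P\|^2=L(P^2)-2P\,LP\le L(P^2)+2F$. By (2), $\mathbb E_\nu\|\nabla P\|^2\le8\,\mathbb E_\nu F$.

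Let $\tilde h=(h-P)^+$. We claim that for every $x$ and $j\ge0$,

$$-\langle j,\nabla\tilde h\rangle\le\|\xi\|\big(\sqrt G+\|\nabla P\|\big).\tag{3}$$

If $\tilde h(x)=0$, the left side is at most zero. Otherwise $P(x)<1$ and $\nabla\tilde h\ge\nabla h-\nabla P$. Then (3) follows from the hypothesis and $\langle j,\nabla P\rangle=-mF+\langle\xi,\nabla P\rangle$.

Let $\phi$ be $\tilde h$ minus its $L^2(\nu)$ projection on the increasing cone. Then $\phi$ satisfies the hypothesis of Lemma 1, and $d_2(\tilde h)^2=\mathbb E_\nu\phi^2=\mathbb E_\nu[\phi\tilde h]$. Lemma 1, (3) and the Cauchy–Schwarz inequality give

$$d_2(\tilde h)\le\sqrt{\mathbb E_\nu G}+\sqrt{8\,\mathbb E_\nu F}.$$

Finally, $|h-\tilde h|\le P$ and $\sqrt8+\sqrt6<6$. ∎

### A.3 Averaging along a rollout

Fix $f:\{0,1\}^n\to\{0,1\}$ and $\sigma\in(0,1/8]$, and put $q=\log(1/\sigma)\ge2$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $S_s=\{i:U_i\le s\}$. Let $\Lambda$ be the triangular density on $[\sigma,3\sigma]$ with peak $1/\sigma$ at $2\sigma$. Define

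$$h(x)=\int\Lambda(s)\,\mathbb Ef(x\cup S_s)\,ds,\qquad \rho_x=\mathbb E\min_{M}\int_0^{4\sigma}|f(x\cup S_s)-M(s)|\,ds,$$

where $M$ ranges over increasing functions with values in $[0,1]$. Put $\beta_x^2=\max(\rho_x/4,\sigma^4)$, so that $\sigma^4\le\beta_x^2\le\sigma$.

**Lemma 3.** *For every $x$ and every vector $j\ge0$ at $x$,*

$$-\langle j,\nabla h(x)\rangle\le C\Big(m\,\frac{\beta_x^2}{\sigma^2}+q^2\|\xi\|\,\frac{\beta_x}{\sigma}\Big).$$

*Proof.* Fix $x$, and write $\beta=\beta_x$ and $u(s)=f(x\cup S_s)$. Let $M$ be a minimizer in the definition of $\rho_x$, and let $r=|u-M|$. Then $\mathbb E\int_0^{4\sigma}r\le4\beta^2$. For $i\notin x$, let

$$\Phi_i^1(s)=\mathbb Ef(x\cup S_s\cup\{i\}),\qquad\Phi_i^0(s)=\mathbb Ef\big(x\cup (S_s\setminus\{i\})\big),\qquad D_i=\Phi_i^1-\Phi_i^0 .$$

With $\psi(s)=(1-s)\Lambda(s)$, we have

$$\nabla_ih(x)=\int\psi(s)D_i(s)\,ds,\qquad 0\le\psi\le\frac1\sigma,\qquad|\psi'|\le\frac2{\sigma^2}.$$

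We use two elementary facts. First, $\|W\|_p\le p\,(\mathbb Ee^{|W|})^{1/p}$ for every random variable $W$ and every $p\geq 1$. Second, if $a(s)\in[0,1]$ is random and $\mathbb E\int_0^{4\sigma}a\le9\beta^2$, then

$$\mathbb E\int_0^{4\sigma}a(s)|W(s)|\,ds\le C\beta^2\sup_s\|W(s)\|_q .\tag{4}$$

This is Hölder's inequality, together with $\beta^{-2/q}\le\sigma^{-4/q}=e^4$.

By homogeneity, assume that $\|\xi\|=1$. If $\xi=0$, only Step 4 is needed, with $\omega\equiv1$. We divide the coordinates according to the size and sign of $\xi_i$.

*Step 1: large coordinates, $|\xi_i|>\sigma/\beta$.* Since $|\nabla_ih|\le1$, their contribution to $|\langle\xi,\nabla h\rangle|$ is at most $\sum\xi_i^2\beta/\sigma\le\beta/\sigma$.

*Step 2: small coordinates, $|\xi_i|\le\beta$.* Let $\eta=\beta^2\le\sigma$. For $s\in[\sigma,3\sigma]$, put

$$\chi_i(s)=\mathbf 1\{s-\eta<U_i\le s\}-\frac{\eta}{1-s}\mathbf 1\{U_i>s\},\qquad W(s)=\sum_{i\text{ small}}\frac{\xi_i}{\beta}\chi_i(s).$$

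The terms of $W(s)$ are independent, centered and bounded by $1$, and their variances sum to at most $2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{|W(s)|}\le2e^2$. Hence $\|W(s)\|_q\le Cq$.

Conditioning on $U_i$ shows that $\mathbb E[u(s)\chi_i(s)]=\eta D_i(s)$ and $\mathbb E[u(s-\eta)\chi_i(s)]=0$. Therefore

$$\sum_{i\text{ small}}\xi_i\nabla_ih=\frac\beta\eta\,\mathbb E\int\psi(s)\big(u(s)-u(s-\eta)\big)W(s)\,ds .$$

Since $M$ is increasing with values in $[0,1]$,

$$\mathbb E\int_\sigma^{3\sigma}|u(s)-u(s-\eta)|\,ds\le\eta+2\,\mathbb E\int_0^{4\sigma} r\le9\beta^2.$$

By (4), the small coordinates contribute at most $Cq\beta/\sigma$ in absolute value.

Call the remaining coordinates *medium*. For each, let $\eta_i=\beta|\xi_i|$, so that $\eta_i\le\min(\sigma,\xi_i^2)$. Let

$$A(s)=\#\{i\text{ medium}:|U_i-s|\le\eta_i\}.$$

This is a sum of independent indicators with mean at most $2$, so $\mathbb Ee^{2A(s)}\le C$. It follows that

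$$\|A(s)\|_{2q}\le Cq,\qquad\|e^{A(s)/q}\|_{2q}\le C.\tag{5}$$

*Step 3: medium coordinates with $\xi_i>0$.* For $s\in[\sigma,3\sigma]$,

$$\frac1{\eta_i}\mathbb E\big[(u(s)-u(s-\eta_i))\,\mathbf 1\{s-\eta_i<U_i\le s\}\big]=D_i(s)+\Phi_i^0(s)-\Phi_i^0(s-\eta_i).$$

Integrate against $\psi$. After a change of variable, the last two terms contribute at most $\eta_i\int|\psi'|\le4\eta_i/\sigma$ in absolute value. On the left, $u(s)-u(s-\eta_i)\ge-r(s)-r(s-\eta_i)$. Multiplying by $\xi_i=\eta_i/\beta$ gives

$$-\xi_i\nabla_ih\le\frac{4\beta\xi_i^2}{\sigma}+\frac1{\beta\sigma}\,\mathbb E\int_0^{4\sigma}r(s)\,\mathbf 1\{|U_i-s|\le\eta_i\}\,ds .$$

By (4) and (5), the sum over these coordinates is at most $Cq\beta/\sigma$.

*Step 4: the term $m\mathbf 1$ and the medium coordinates with $\xi_i<0$.* Put $\kappa_i=|\xi_i|/m$ for these coordinates, and $\kappa_i=0$ for all others. Since $j\ge0$, we have $\kappa_i\le1$. What remains of $\langle j,\nabla h\rangle$ is $m\sum_i(1-\kappa_i)\nabla_ih$.

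We write this as an integral of $du$ against a nonnegative random weight. Let

$$\zeta(t)=\frac{(q+1)\big(1-(q+1)|t|\big)^+-(1-|t|)^+}{q}.$$

This function is even, vanishes outside $[-1,1]$, and satisfies

$$\zeta(0)=1,\qquad\int_0^1\zeta=0,\qquad-\frac1q\le\zeta\le1,\qquad|\zeta'|\le q+2 .$$

Define

$$\omega(s)=\prod_{l:\,\kappa_l>0}\Big(1-\kappa_l\,\zeta\Big(\frac{s-U_l}{\eta_l}\Big)\Big).$$

Each factor lies in $[0,1+1/q]$, and $m\kappa_l/\eta_l=1/\beta$. Hence, for almost every $s$,

$$0\le\omega\le e^{A/q},\qquad m|\omega'|\le\frac{q+2}{\beta}\,A\,e^{A/q}.\tag{6}$$

The function $u$ jumps only at the times $U_i$. Condition on $U_i=s\in[\sigma,3\sigma]$ and on the indicators $\mathbf 1\{U_l\le s\}$ for $l\ne i$. This fixes the jump of $u$ at $s$. The other $U_l$ remain independent, each uniform on $[0,s]$ or on $(s,1]$. Because $\eta_l\le\sigma$ and $\zeta$ integrates to zero on each side of the origin, their factors have conditional mean $1$. So $\omega(s)$ has conditional mean $1-\kappa_i$. Summing over $i$ gives

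$$\mathbb E\int\psi\omega\,du=\sum_i(1-\kappa_i)\int\psi D_i\,ds=\sum_i(1-\kappa_i)\nabla_ih .$$

The function $\psi\omega$ is nonnegative, Lipschitz and supported on $[\sigma,3\sigma]$. Thus $\int\psi\omega\,dM\ge0$, and integration by parts gives

$$-\int\psi\omega\,du\le\int|(\psi\omega)'|\,r\,ds.$$

By (4), (5) and (6),

$$-m\sum_i(1-\kappa_i)\nabla_ih\le C\beta^2\Big(\frac m{\sigma^2}+\frac{q^2}{\beta\sigma}\Big).$$

Adding the four steps proves the lemma. ∎

### A.4 Proof of Theorem 1

Write $\rho=\rho(f)$ and $\Gamma=\sigma+q^4\rho/\sigma$. For Boolean $f$, rounding an increasing approximation at $1/2$ gives an increasing Boolean function $g$ with

$$\mathbb E_\nu|f-g|\le4\,d_2(f)^2.\tag{7}$$

*Boolean functions equal to $1$ above level $2n/3$.* Let $Z_t=\{i:U_i\le t\}$. The ordering of the $U_i$ is a rollout. It is independent of their spacings, each of which has mean $1/(n+1)$. Let $(M_k)$ be the best increasing fit along this rollout, and put $M(t)=M_{|Z_t|}$ and $r(t)=|f(Z_t)-M(t)|$. Then $\mathbb E\int_0^1r=\rho$.

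If $p$ is uniform on $[0,1]$, then $Z_p$ has law $\nu$. Given $p$ and $Z_p=x$, the process $s\mapsto Z_{p+s(1-p)}$ has the law of $s\mapsto x\cup S_s$. For $s\le4\sigma\le1/2$,

$$\mathbb E\int_0^1r(p+s(1-p))\,dp\le2\rho,\qquad\int_0^1\big(M(p+s(1-p))-M(p)\big)\,dp\le s .$$

With $h$ and $\rho_x$ as in Section A.3, it follows that

$$\mathbb E_\nu\rho_x\le8\sigma\rho,\qquad\mathbb E_\nu(f-h)^2\le\mathbb E_\nu|f-h|\le3\rho+3\sigma .$$

Above level $2n/3$ we have $h=1$, so we may take $F=G=0$ there. Elsewhere, Lemma 3 verifies the hypothesis of Lemma 2 with $F=C\beta_x^2/\sigma^2$ and $G=Cq^4\beta_x^2/\sigma^2$. Since $\mathbb E_\nu\beta_x^2\le2\sigma\rho+\sigma^4$ and $q^4\sigma\le C$, we obtain $d_2(h)^2\le C\Gamma$. Hence $d_2(f)^2\le C\Gamma$, and (7) applies.

*All Boolean functions.* Let $f_1$ equal $f$ on levels at most $2n/3$ and $1$ above. Let $f_2$ equal $f$ on levels at least $n/3$ and $0$ below. Neither change increases $\rho$. Apply the first case to $f_1$ and to $x\mapsto1-f_2([n]\setminus x)$. This gives increasing Boolean functions $g_1,g_2$ with $\mathbb E_\nu|f_a-g_a|\le C\Gamma$ for $a=1,2$.

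We join these functions with a second use of Lemma 2. Let $B$ be the set of integers in $[n/3,2n/3]$, so that $|B|\ge n/4$. Let $\lambda(x)$ be the fraction of elements of $B$ that are at least $|x|$, and put $h=\lambda g_1+(1-\lambda)g_2$. Then

$$|f-h|\le|f_1-g_1|+|f_2-g_2|,\qquad\nabla_ih(x)\ge-\frac{\mathbf 1\{|x|\in B\}}{|B|}\,|g_1(x)-g_2(x)| .$$

So Lemma 2 applies with $G=0$ and $F=4|g_1-g_2|\,\mathbf 1\{|x|\in B\}$. As $f_1=f_2$ on these levels, $\mathbb E_\nu F\le C\Gamma$. Thus $d_2(f)^2\le C\Gamma$, and (7) gives $d(f)\le C\Gamma$.

*Functions with values in $[0,1]$.* We use level sets, as in Berman et al. (2014). Let $f^t=\mathbf 1\{f>t\}$. Averaging increasing approximations of the $f^t$ gives $d(f)\le\int_0^1d(f^t)\,dt$. Thresholding the fit along each rollout gives $\int_0^1\rho(f^t)\,dt\le\rho(f)$. The bound is affine in $\rho$, so integrating it over $t$ completes the proof. ∎

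### A.5 Proof of Theorem 2

A monotone mechanism provides an admissible fit along every rollout, so $\rho(\mathbf Y)\le d$.

For the other direction, let $d_i$ and $\rho_i$ be the terms of unit $i$ in the averages that define $d(\mathbf Y)$ and $\rho(\mathbf Y)$. Define $f_i(Z)=(Y_i(Z)+Z_i)/2$ on the window, with $f_i=0$ below it and $f_i=1$ above it.

If $M$ is an admissible fit for unit $i$, then $(M_k+\mathbf 1\{i\in X_k\})/2$ is increasing. Hence $\rho(f_i)\le w\rho_i/2$. If $g$ is increasing, then $2g(Z)-Z_i$, clipped to $[0,1]$, satisfies Definition 1 for unit $i$. Hence $d(f_i)\ge wd_i/2$.

Apply Theorem 1 to each $f_i$ and average over units:

$$\frac{wd}2\le C_1\Big(\sigma+\frac{\log^4(1/\sigma)}{\sigma}\cdot\frac{w\rho(\mathbf Y)}2\Big).$$

We may assume that $C_1\ge2$ and $d>0$. The choice $\sigma=wd/(4C_1)$ gives

$$\rho(\mathbf Y)\ge \frac{wd^2}{8C_1^2\log^4(4C_1/(wd))},$$

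which implies the claim. ∎

### A.6 Proof of Theorem 3 and Proposition 1

We first relate the residual to pairs. The argument is a variant of the standard analysis of sortedness tests (Ergün et al., 2000).

**Lemma 4.** *For every ordering, with $(k,k')$ drawn as in Algorithm 1,*

$$\hat\rho\le4\theta+4\log(1+1/\theta)\,\mathbb E\big[T(X_k,X_{k'})\mid\text{ordering}\big].$$

*Proof.* Put $a=\theta K$. Let $u$ be a binary sequence, and let $\mathbf 1\{k\ge t\}$ be its best increasing binary fit. Suppose that $k<t$ and $u_k=1$. By optimality, at least half of the entries $u_k,\dots,u_{t-1}$ are zero. If $t-k\ge a$, this gives

$$\sum_{k':\,k<k'<t}\frac{(u_k-u_{k'})^+}{k'-k+a}\ge\frac{(t-k)/2}{t-k+a}\ge\frac14 .$$

At most $a$ indices have $0<t-k<a$. The errors at indices $k\ge t$ are symmetric and involve different pairs. Therefore

$$\min_{M\text{ increasing}}\sum_k|u_k-M_k|\le2a+4\sum_{k<k'}\frac{(u_k-u_{k'})^+}{k'-k+a}.$$

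Integrating over level sets extends this to sequences in $[0,1]$. Apply it to each unit's outcomes before and after its own treatment, and average over units. The lemma follows, because the weights $1/(k'-k+a)$ sum to at most $K\log(1+1/\theta)$. ∎

*Proof of Theorem 3.* Recording errors change the average drop by at most $v/4$. For monotone mechanisms every true drop is zero, which proves part 1.

For part 2, the function $d\mapsto d^2/\log^4(2/(wd))$ is increasing and convex on $[0,1]$. By Theorem 2 and Jensen's inequality, the average of $\rho$ over the $R$ mechanisms is at least $16\theta$. By Lemma 4, the expected true drops sum to at least $Rv$. The drops are independent and lie in $[0,1]$. By the Chernoff bound, their average exceeds $v/2$ with probability at least $1-e^{-Rv/8}\ge1-\delta$. The recorded average then exceeds $v/4$. ∎

*Proof of Proposition 1.* The monotone case is unchanged. Generate the ordering from independent uniform variables, and alter the variable of one unit $j$.

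Consider a unit $i\ne j$ whose outcome does not depend on $Z_j$. Let $y_0,\dots,y_{N-1}$ be its pairs of outcome and treatment status along the ordering with $j$ removed. Write $\mathcal K=\{k_0,\dots,k_1\}$. Wherever $j$ is placed, the sequence of unit $i$ on the window consists of $y_{k_0},\dots,y_{k_1-1}$ and one further entry. Inserting an entry raises the total residual by between $0$ and $1$. So this unit's normalized residual changes by at most $1/K$, and $\hat\rho$ changes by at most

$$\frac\Delta N+\frac1K\le\frac{\Delta+1/w}{N}.$$

If $d(\mathbf Y)\ge\epsilon$, then $\mathbb E\hat\rho\ge16\theta$. By the bounded differences inequality, $\hat\rho\ge8\theta$ except with probability $\exp(-128N\theta^2/(\Delta+1/w)^2)$. Given such an ordering, the drops are independent with mean at least $v$, by Lemma 4. We conclude as in Theorem 3. ∎
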